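\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Z}{\mathbb{Z}}

\allowdisplaybreaks

\title{\bf How Far Can a Fair Welfarist Rule Be from Maximum Nash Welfare?\\ Tight Bounds for Integer Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When agents have additive integer utilities for indivisible goods, maximum Nash welfare is not the only welfarist rule that guarantees envy-freeness up to one good (EF1).
For any fixed number of agents, we determine how much the ranking of a fair, strictly increasing welfare function can disagree with the Nash ranking on utility vectors whose entries are at least~$t$, for large~$t$.
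Under EF1, the largest possible relative error is $\Theta(1/t)$.
Under envy-freeness up to $k\ge 2$ goods or proportionality up to $k\ge 1$ goods, it jumps to $\Theta(\sqrt{k/t})$.
The jump requires non-additive welfare functions: for additive ones, the answer is $\Theta(k/t)$.
\end{abstract}

\section{Introduction}

A basic task in fair division is to distribute \emph{indivisible goods} among agents who value them differently \citep{BramsTa96,Moulin03}.
Since exact envy-freeness and proportionality may be out of reach, one typically asks for their relaxations, \emph{envy-freeness up to $k$ goods (EF$k$)} and the weaker \emph{proportionality up to $k$ goods (PROP$k$)}.
In applications, utilities are often reported as whole numbers of points or currency units, as on the website Spliddit \citep{GoldmanPr14}.

The \emph{maximum Nash welfare (MNW)} rule, which maximizes the product of the utilities, guarantees EF1 under additive utilities \citep{CaragiannisKuMo19}.
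If the utilities can be arbitrary non-negative real numbers, this property singles it out.
\citet{Suksompong23} proved uniqueness among \emph{additive welfarist rules}, which maximize a sum $\sum_i\varphi(x_i)$ over the utilities~$x_i$, and \citet{YuenSu23} proved it among \emph{welfarist rules} that maximize any continuous and strictly increasing function of the utility vector.
Recently, \citet{CelineSuTe26} showed that the latter result still holds with EF$k$ or PROP$k$ in place of EF1.
Thus, for real utilities, all of these notions impose the same restriction on a welfarist rule.

For integer utilities, uniqueness fails.
The maximum harmonic welfare rule guarantees EF1 in this case \citep{MontanariScSu25}, and \citet{CelineSuYu24} found further additive welfarist rules that do so.\footnote{They also gave a necessary condition and a sufficient condition for such a rule to guarantee EF1 on all integer profiles, obtained exact characterizations for several subclasses, and suggested studying PROP1. For binary utilities, see also \citet{BrandlSuTe26}.}
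Still, large integers resemble real numbers, so one expects a fair rule to behave like MNW once everybody's utility is large.
How close to MNW must it be?
And does the answer depend on which fairness notion is imposed?

In this paper, we answer both questions for every fixed number of agents $n\ge2$.
We consider welfare functions that are strictly increasing on positive vectors, and require fairness on those integer profiles in which all agents can simultaneously receive positive utility.
The \emph{gap} of a welfare function at level~$t$ is the largest loss in the logarithm of the product that it is willing to accept when comparing two vectors with all entries at least~$t$.
Once $t$ exceeds a suitable multiple of~$k$, the largest possible gap is as follows, with constants depending only on~$n$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Additive welfarist rules & All welfarist rules\\
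\midrule
EF1 & $\Theta(1/t)$ & $\Theta(1/t)$\\
EF$k$ for $k\ge2$, or PROP$k$ for $k\ge1$ & $\Theta(k/t)$ & $\Theta(\sqrt{k/t})$\\
\bottomrule
\end{tabular}
\end{center}
For utilities of order~$t$, an EF1 rule must therefore agree with MNW up to a constant number of points per agent, whereas a rule that is both EF2 and PROP1 can be off by order $\sqrt{t}$ points.
This separation between EF1 and its relaxations appears neither for real utilities nor for additive welfarist rules.
As a by-product, we show that for real utilities, PROP$k$ forces a strictly increasing welfare function to select only MNW allocations on the profiles in question, even without continuity.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\ge 2$ agents and a finite set $G$ of goods.
A \emph{profile} specifies $G$ and an additive utility function $u_i:2^G\to\mathbb{R}_{\ge0}$ for each $i\in N$; it is an \emph{integer profile} if all utilities are integers.
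An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions $G$ into possibly empty bundles, and its \emph{utility vector} is $(u_1(A_1),\dots,u_n(A_n))$.
A profile is \emph{positive-admitting} if some utility vector has only positive entries.
Given an integer $k\ge1$, we call $A$
\begin{itemize}
\item \emph{EF$k$} if for all $i,j\in N$, we have $u_i(A_i)\ge u_i(A_j\setminus B)$ for some $B\subseteq A_j$ with $|B|\le k$;
\item \emph{PROP$k$} if for all $i\in N$, we have $u_i(A_i\cup B)\ge u_i(G)/n$ for some $B\subseteq G\setminus A_i$ with $|B|\le k$.
\end{itemize}
Summing over $j$ shows that EF$k$ implies PROP$k$.

A \emph{welfare function} is a non-decreasing function $f:\Z_{\ge0}^n\to[-\infty,\infty)$ that is strictly increasing in each entry on $\Z_{>0}^n$.
It is \emph{additive} if $f(\bx)=\sum_{i\in N}\varphi(x_i)$ for a strictly increasing~$\varphi$.
The associated \emph{welfarist rule} can choose any allocation whose utility vector maximizes~$f$.
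We say that $f$ \emph{guarantees} a fairness notion if, in every positive-admitting integer profile with $n$ agents, all allocations that can be chosen satisfy the notion.
We say that $f$ \emph{permits} the notion if, in every such profile, at least one of them does.
Our upper bounds assume only the weaker property, while our examples have the stronger one.

Write $\Pi(\bx)=x_1\cdots x_n$; inequalities between vectors are entrywise.
For a positive integer $t$, the \emph{gap} of $f$ is
\[
\gamma_f(t)=\sup\left\{\ln\frac{\Pi(\bx)}{\Pi(\by)}\ :\ \bx,\by\in\Z_{\ge t}^n \text{ and } f(\bx)\le f(\by)\right\}.
\]
In particular, MNW has gap zero.\footnote{Every comparison in this definition arises in some profile. Take $n$ goods with $u_i(g_i)=x_i$ and $u_i(g_{i+1})=y_i$ (indices modulo~$n$), and all other utilities zero. Then $\bx$ and $\by$ are the only positive utility vectors.}
We extend each welfare function to a non-decreasing function on $[0,\infty)^n$ by rounding all entries down.

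\section{The Results}

We begin with five auxiliary lemmas.
The first reduces upper bounds on the gap to comparisons between vectors with equal products.
Call $f$ \emph{$(\varepsilon,t)$-flat} if $f(e^\varepsilon\bx)\ge f(\by)$ for all $\bx,\by\in[t,\infty)^n$ with $\Pi(\bx)=\Pi(\by)$.

\begin{lemma}\label{lem:flat}
If a welfare function $f$ is $(\varepsilon,t/2)$-flat, where $0\le\varepsilon\le\ln2$, then $\gamma_f(t)\le n\varepsilon+1/t$.
\end{lemma}

\begin{proof}
Let $\bx,\by\in\Z^n_{\ge t}$ satisfy $\Pi(\bx)\ge e^{n\varepsilon+1/t}\,\Pi(\by)$.
Raise the first entry of $\by$ to obtain $\by'$ with $\Pi(\by')=\Pi(e^{-\varepsilon}\bx)$.
Then $y'_1\ge e^{1/t}y_1\ge y_1+1$.
Since $e^{-\varepsilon}\bx\in[t/2,\infty)^n$, we get $f(\bx)\ge f(\by')>f(\by)$.
\end{proof}

The next two lemmas concern a welfare function $f$ that permits EF1.
In both, we pick any two agents, call them $1$ and~$2$, fix positive integer entries for all other agents, and write $F(x_1,x_2)$ for the resulting value of~$f$.
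The profile in the following proof is an integer variant of one used by \citet{YuenSu23}.

\begin{lemma}\label{lem:step}
Suppose that $f$ permits EF1.
Let $j\ge1$ and $x_1,x_2\ge j(j+1)$ be integers, and let $\rho=1+1/j$.
Then
\[
F(x_1,x_2)\ge F\bigl(\lfloor\rho x_1\rfloor,\ \lfloor (x_2+1)/\rho\rfloor-1\bigr).
\]
The same holds with the roles of the two entries exchanged.
\end{lemma}

\begin{proof}
Let $a=\lfloor x_1/j\rfloor$ and $b=\lfloor x_2/(j+1)\rfloor+1$, so that the right-hand side is $F(x_1+a,x_2-b)$.
The assumption $x_1,x_2\ge j(j+1)$ yields $0\le x_1-ja<a$ and $0\le x_2-jb<b$.

Create $2j$ \emph{common} goods, each worth $a$ to agent~$1$, $b$ to agent~$2$, and nothing to the others.
For each agent, add a good that is worthless to everybody else; it is worth $x_1-ja$ for agent~$1$, $x_2-jb$ for agent~$2$, and the fixed entry for each remaining agent.
This profile is positive-admitting.

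If agent~$1$ receives more than $j$ common goods, then agent~$2$ has utility less than $jb$, but values agent~$1$'s bundle at $jb$ or more after the removal of any good.
The same argument applies with the agents exchanged.
Hence, in an EF1 allocation, each of them has at most $j$ common goods, and the welfare is at most $F(x_1,x_2)$.
Since $f$ permits EF1, no allocation has a higher welfare.
On the other hand, giving $j+1$ common goods to agent~$1$ and $j-1$ to agent~$2$ allows a welfare of $F(x_1+a,x_2-b)$.
\end{proof}

Lemma~\ref{lem:step} lets us move along a hyperbola by a factor of $1+1/j$ at the cost of a bounded rounding error.
However, an arbitrary ratio may need unboundedly many such factors.
We get around this by making all but boundedly many of the moves through points at which no rounding occurs.

\begin{lemma}\label{lem:hyperbola}
There is an absolute constant $K\ge 2$ with the following property.
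Suppose that $f$ permits EF1, and let $H(R,s)=F(Re^s,Re^{-s})$.
Whenever $Re^{-|s|}\ge K$, we have
\[
H(R+Ke^{|s|},s)\ge H(R,0)\qquad\text{and}\qquad H(R+Ke^{|s|},0)\ge H(R,s).
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute, and $R$ is sufficiently large.
Let $\ell_j=\ln(1+1/j)$, so that $1/(j+1)<\ell_j<1/j$.
We use two basic inequalities:
\begin{align}
H(Re^{|s-s'|},s)&\ge H(R,s'), \label{eq:mono}\\
H(R+2e^{|s|},s)&\ge H(R,s\pm\ell_j)\qquad\text{if } Re^{-|s|}\ge j(j+1). \label{eq:move}
\end{align}
The first is monotonicity.
For the second, let $(\xi_1,\xi_2)=(Re^s,Re^{-s})$.
Lemma~\ref{lem:step} with $x_1=\lceil\xi_1\rceil$ and $x_2=\lceil\xi_2\rceil+1$ gives $F(\xi_1+2,\xi_2+2)\ge F(\rho\xi_1,\xi_2/\rho)$, because $\rho\le2$.
This proves \eqref{eq:move} with the plus sign, and the minus sign is symmetric.

We also use the greedy expansion behind the product representation of \citet{Cantor1869}.
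The \emph{index} of $d\in(0,\ln2)$ is the least $j$ with $\ell_j\le d$, and a \emph{greedy step} replaces $d$ by $d-\ell_j$.
Here $j\ge2$ and $d-\ell_j<\ell_{j-1}-\ell_j=\ell_{j^2-1}$, so the remainder is zero or has index at least~$j^2$.

\medskip\noindent
\emph{Step 1: short distances.}
We claim that
\begin{equation}\label{eq:short}
H(R+O(1),s)\ge H(R,s')\qquad\text{if } |s|,|s'|\le0.9\text{ and }|s-s'|\le R^{-1/20}.
\end{equation}
Let $J=\lfloor\sqrt R/2\rfloor$.
Walk from $s$ toward $s'$ by greedy steps for as long as the remaining distance is at least~$\ell_J$.
All indices used are at most~$J$, and the first is at least $R^{1/20}-1\ge R^{1/32}$.
A fifth index would be at least $R^{1/2}>J$, so there are at most four steps.
Next, take one step of length $\ell_J$ away from~$s'$.
The distance now lies in $[\ell_J,2\ell_J)$, so its index $j$ satisfies $J/2-1<j\le J$.
One more greedy step leaves a distance below $\ell_{j^2-1}=O(1/R)$.

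The walk stays in $[-1,1]$, and $J(J+1)\le R/e$.
Thus, \eqref{eq:short} follows from at most six applications of \eqref{eq:move} and one of \eqref{eq:mono}.

\medskip\noindent
\emph{Step 2: bounded distances.}
We claim that
\begin{equation}\label{eq:medium}
H(R+O(1),s)\ge H(R,0)\quad\text{and}\quad H(R+O(1),0)\ge H(R,s)\qquad\text{if }|s|<\ln2.
\end{equation}
By symmetry, assume that $s>0$.
Let $j_1<\dots<j_r$ be those indices in the greedy expansion of $s$ that are at most $R^{1/18}$ (possibly $r=0$), and let $\sigma=\ell_{j_1}+\dots+\ell_{j_r}$.
Then $0\le s-\sigma=O(R^{-1/18})$.
Since $j_{h+1}\ge j_h^2$, we have $\prod_h j_h\le R^{1/9}$, and so
\[
M:=\prod_{h=1}^r j_h(j_h+1)\le\prod_{h=1}^r j_h^3\le R^{1/3}.
\]
We find two multiples of $M$ with product close to $R^2$ by taking a difference of squares.\footnote{This is a standard way of producing ``almost squares''; see, e.g., \citet{Chan06}.}
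Let $q=\lceil R/M\rceil$ and $d=\lfloor\sqrt{q^2-R^2/M^2}\rfloor=O(\sqrt{R/M})$, and set $U_0=M(q+d)$ and $V_0=M(q-d)$.
Then
\[
0\le U_0V_0-R^2\le M^2(2d+1)=O(M^{3/2}R^{1/2})=O(R).
\]
Therefore, $(U_0,V_0)=(R'e^{s_0},R'e^{-s_0})$ with $R'=R+O(1)$ and $s_0=O(d/q)=O(R^{-1/3})$.

For $h=1,\dots,r$, let $U_h=U_{h-1}(j_h+1)/j_h$ and $V_h=V_{h-1}j_h/(j_h+1)$.
These numbers are at least $R/3$, and they are integers by the choice of~$M$.
The two versions of Lemma~\ref{lem:step} give
\[
F(U_{h-1},V_{h-1}-1)\ge F(U_h,V_h-1)\qquad\text{and}\qquad F(U_h-1,V_h)\ge F(U_{h-1}-1,V_{h-1}).
\]
Both families of inequalities can be chained without loss, so $F(U_0,V_0)\ge F(U_r-1,V_r-1)$ and $F(U_r,V_r)\ge F(U_0-1,V_0-1)$.
Since $0\le s_0\le s_0+\sigma\le0.9$, it follows that
\[
H(R',s_0)\ge H(R'-3,s_0+\sigma)\qquad\text{and}\qquad H(R',s_0+\sigma)\ge H(R'-3,s_0).
\]
Using \eqref{eq:short} between $0$ and $s_0$, and between $s_0+\sigma$ and $s$, we obtain $H(R+O(1),0)\ge H(R-O(1),s)$ and $H(R+O(1),s)\ge H(R-O(1),0)$.
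Shifting $R$ by a constant yields \eqref{eq:medium}.

\medskip\noindent
\emph{Step 3: arbitrary distances.}
Connect $s$ to a point of $(-\ln2,\ln2)$ by steps of length $\ell_1=\ln2$ toward zero.
In either direction, the increments in \eqref{eq:move} sum to at most $2e^{|s|}(1+\frac12+\frac14+\cdots)=4e^{|s|}$.
Together with \eqref{eq:medium}, this proves the lemma.
\end{proof}

We turn to PROP$k$.
In the real-valued setting, \citet{CelineSuTe26} showed that $\bx$ maximizes $f$ among positive $\by$ with $\sum_i y_i/x_i=n$, and then followed a level set of $\Pi$ by short steps.
The next two lemmas are a discrete counterpart of their argument.
Let $\delta(\mu)=4\sqrt{k/\mu}$, and note that $\delta(\mu)\le1/2$ for $\mu\ge64k$.

\begin{lemma}\label{lem:market}
Suppose that $f$ permits PROP$k$.
Let $\mu\ge64k$, $\bx\in[\mu,\infty)^n$, and $\by\in\Z^n_{\ge0}$ with $\sum_i y_i/x_i\le n$.
Then there exists $\bz\in\Z^n_{\ge0}$ such that
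\[
f(\bz)\ge f(\by),\qquad \sum_{i\in N}\frac{z_i}{x_i}\le n,\qquad\text{and}\qquad \frac{z_i}{x_i}\ge1-\delta(\mu)\ \text{ for all } i\in N.
\]
\end{lemma}

\begin{proof}
By increasing $y_1$, we may assume that $P:=\sum_i y_i/x_i$ lies in $(n-1/\mu,n]$.
Let $L=\sqrt{k\mu}$, so $8\le L\le\mu$.
For each agent $j$, split $y_j$ into \emph{full} parts of size $\lceil x_j/L\rceil$ and at most one smaller part.
A part of size $v$ becomes a good $g$ with \emph{price} $\pi(g)=v/x_j$.
Define an integer profile by
\[
u_i(g)=\lfloor x_i\pi(g)\rfloor\qquad\text{for all } i\in N \text{ and } g\in G.
\]
Giving each agent the goods made from her own parts yields the utility vector~$\by$.
As the prices sum to $P$, every utility vector $\bz$ satisfies $\sum_i z_i/x_i\le P\le n$.

All prices are at most $1/L+1/\mu\le2/L$, and full goods have price at least $1/L$.
Hence $2n\le PL/2\le|G|\le n(L+1)$.
In particular, there are at least $n$ full goods.
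Each of them is worth at least $\lfloor\mu/L\rfloor\ge1$ to every agent, so the profile is positive-admitting.

Let $\bz$ be the utility vector of a PROP$k$ allocation that can be chosen.
Then $f(\bz)\ge f(\by)$.
Since $u_i(G)\ge x_iP-|G|$ and no good is worth more than $2x_i/L$ to agent~$i$,
\[
\frac{z_i}{x_i}\ge\frac Pn-\frac{L+1}{\mu}-\frac{2k}{L}\ge1-\frac2\mu-3\sqrt{\frac k\mu}\ge1-\delta(\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prop}
If $f$ permits PROP$k$, then $f$ is $(33n\delta(t),t)$-flat for every real $t\ge64k$.
\end{lemma}

\begin{proof}
Fix $\bx,\by\in[t,\infty)^n$ with $\Pi(\bx)=\Pi(\by)=R^n$.
Call a positive vector $\bw$ \emph{ample} if some $\bz\in\Z_{\ge0}^n$ satisfies $f(\bz)\ge f(\by)$ and $\sum_i z_i/w_i\le n$.
The vector $\by$ is ample, and increasing the entries of an ample vector keeps it ample.

Let $\mu\ge t$ and $\delta=\delta(\mu)$, and let $\bw\in[\mu,\infty)^n$ be ample.
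By Lemma~\ref{lem:market}, we can choose the witness $\bz$ so that
\begin{equation}\label{eq:witness}
\frac{z_i}{w_i}=1-\delta+\beta_i,\qquad\text{where }\beta_i\ge0\text{ and }\sum_{i\in N}\beta_i\le n\delta.
\end{equation}
Suppose that $\sum_i v_i=0$ and $|v_i|\le\delta$ for all~$i$.
Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
\[
\sum_{i\in N}\frac{z_i}{w_ie^{v_i}}\le(1-\delta)\,n(1+\delta^2)+n\delta(1+2\delta)\le ne^{3\delta^2}.
\]
Hence $(e^{3\delta^2+v_i}w_i)_{i\in N}$ is ample.
Taking $\lceil n/\delta\rceil\le 2n/\delta$ equal steps of this kind gives the following fact.
\begin{quote}
If $\bw,\bw'\in[\mu,\infty)^n$ have equal products, $|\ln(w'_i/w_i)|\le n$ for all $i$, and $\theta\bw$ is ample for some $\theta\ge1$, then $\theta e^{6n\delta(\mu)}\bw'$ is ample.
\end{quote}

We now travel from $\by$ to $(R,\dots,R)$.
If these vectors differ, let $T=\ln(R/\min_i y_i)>0$, and consider the path whose $i$-th entry at time $s\in[0,T]$ is $y_i(R/y_i)^{s/T}$.
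The product is constant along the path, and the smallest entry at time $s$ is at least~$te^s$.
The numbers $\ln(y_i/R)$ sum to zero and are at least $-T$, so their absolute values are at most~$nT$.
We may therefore cut the path at integer times and apply the fact, with $\mu=te^r$, to the piece starting at time~$r$.
The accumulated factor is at most
\[
\exp\Bigl(6n\delta(t)\sum_{r\ge0}e^{-r/2}\Bigr)\le e^{16n\delta(t)}.
\]
Traversing the corresponding path for $\bx$ backward costs at most the same factor, so $\bw=e^{32n\delta(t)}\bx$ is ample.
By \eqref{eq:witness} with $\mu=t$, it has a witness $\bz\le(1+n\delta(t))\bw\le e^{33n\delta(t)}\bx$.
Thus $f(e^{33n\delta(t)}\bx)\ge f(\bz)\ge f(\by)$.
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{thm:main}
For every $n\ge2$, there are constants $c,C>0$ depending only on $n$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
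\item If a welfare function $f$ permits EF1, then $\gamma_f(t)\le C/t$ for all $t\ge C$.
\item If a welfare function $f$ permits PROP$k$ or EF$k$, where $k\ge1$, then $\gamma_f(t)\le C\sqrt{k/t}$ for all $t\ge Ck$.
\item For each $k\ge2$, there is a welfare function $f$ that guarantees EF$k$ and satisfies $\gamma_f(t)\ge c\sqrt{k/t}$ for all $t\ge Ck$.
When $k=2$, this function also guarantees PROP1.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $t\ge K$ be real, and let $\bx,\by\in[t,\infty)^n$ have equal products.
Suppose first that they agree outside two entries, which we write as $(Re^s,Re^{-s})$ and $(Re^{s'},Re^{-s'})$, respectively.
Since $e^{|s|},e^{|s'|}\le R/t$, Lemma~\ref{lem:hyperbola} gives
\[
H(R+2KR/t,s)\ge H(R+KR/t,0)\ge H(R,s'),
\]
and so $f(e^{2K/t}\bx)\ge f(\by)$.
In general, we can transform $\bx$ into $\by$ by fewer than $n$ such changes within $[t,\infty)^n$: repeatedly lower an entry that is too large and raise one that is too small, keeping their product fixed, until one of them is correct.
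Applying the two-entry inequality to suitably scaled copies of these vectors shows that $f$ is $(2nK/t,t)$-flat.
Now (a) follows from Lemma~\ref{lem:flat}.
Likewise, (b) follows from Lemmas~\ref{lem:flat} and~\ref{lem:prop}, as EF$k$ implies PROP$k$.

For (c), we lower the product on small regions near the diagonal.
The regions are placed so that the ratio of any two entries is close to~$1$ without being equal to~$1$.
Goods with small integer values cannot be traded at such ratios, and large goods provide enough slack in EF$k$.

\medskip\noindent
\emph{The function.}
Call $X$ a \emph{scale} if $X=3200nk\cdot4^r$ for an integer $r\ge0$.
For each scale, define
\[
D=\left\lfloor\sqrt{\frac{kX}{32n}}\right\rfloor,\qquad p_i=X+8iD\ \ (i\in N),\qquad Q=\Bigl(1-\frac{D}{2X}\Bigr)\Pi(\bp),
\]
and let $W=\{\bz\in\Z_{\ge0}^n:\bz\le\bp\text{ and }\Pi(\bz)>Q\}$.
We have $D\ge20$ and $8nD\le\sqrt{2nkX}\le X$, so $p_i\le2X$.
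Consequently,
\begin{equation}\label{eq:box}
p_i-D<z_i\le p_i\qquad\text{for all }\bz\in W\text{ and }i\in N.
\end{equation}
The intervals $(Q,\Pi(\bp)]\subseteq(X^n/2,(2X)^n]$ belonging to different scales are disjoint.
Let $f(\bz)=(\Pi(\bz)+Q)/2$ if $\bz$ lies in the set $W$ of some scale, and $f(\bz)=\Pi(\bz)$ otherwise.
This function has the following property.
\begin{itemize}
\item[($*$)] If $\Pi(\bz)>\Pi(\by)$ and $f(\bz)\le f(\by)$, then $\Pi(\by)\in(Q,\Pi(\bp)]$ for some (unique) scale, and for this scale, $\bz\in W$ and $\by\not\le\bp$.
\end{itemize}
Indeed, $f(\bz)\le f(\by)\le\Pi(\by)<\Pi(\bz)$ shows that $\bz\in W$ for some scale, and then $Q<f(\bz)\le\Pi(\by)<\Pi(\bp)$.
If $\by\le\bp$, then $\by\in W$ and $f(\by)<f(\bz)$, a contradiction.

The conclusion of ($*$) is impossible when $\by\le\bz$, so $f$ is strictly increasing on positive vectors.
Since $f$ is positive on these vectors and zero on all others, it is a welfare function.

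\medskip\noindent
\emph{Improving transfers.}
Let $A$ be an allocation that can be chosen in a positive-admitting integer profile, and let $\by$ be its utility vector, which is positive.
Fix distinct agents $i,j$.
Call a set $S\subseteq A_j$ with $u_i(S)>0$ \emph{improving} if moving it from $j$ to $i$ raises the product, that is, if
\begin{equation}\label{eq:improving}
\frac{u_j(S)}{u_i(S)}<\frac{y_j}{y_i+u_i(S)}.
\end{equation}
By ($*$), every such move leads into the set $W$ of the scale determined by $\Pi(\by)$.

As in the analysis of MNW by \citet{CaragiannisKuMo19}, we order the goods $g\in A_j$ with $u_i(g)>0$ by non-decreasing \emph{ratio} $u_j(g)/u_i(g)$.
If $B$ is any set of such goods and $S$ is a non-empty prefix of~$B$, then $u_j(S)/u_i(S)\le y_j/u_i(B)$.
Hence,
\begin{equation}\label{eq:prefix}
\text{a non-empty prefix $S$ of $B$ is improving whenever } u_i(S)<u_i(B)-y_i.
\end{equation}

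\medskip\noindent
\emph{The allocation is EF$k$.}
Suppose that the EF$k$ condition fails for $i$ toward~$j$.
Let $B=\{g\in A_j:u_i(g)>0\}$, let $v_1\ge v_2\ge\cdots$ be agent~$i$'s values for the goods in~$B$, and let $E=u_i(B)-y_i$.
Then $|B|>k$ and $E>v_1+\dots+v_k$.

Let $g$ and $g'$ be the first two goods of~$B$ in the ratio order.
As $k\ge2$, we have $u_i(g)+u_i(g')<E$.
Applying \eqref{eq:prefix} to $B$ and to $B\setminus\{g\}$ shows that $\{g\}$, $\{g'\}$, and $\{g,g'\}$ are all improving.
The resulting utility vectors $\bz,\bz',\bz''\in W$ satisfy $\by=\bz+\bz'-\bz''$, so \eqref{eq:box} gives
\begin{equation}\label{eq:near}
|y_h-p_h|<2D\qquad\text{for all }h\in N.
\end{equation}
In particular, every improving set $S$ has $u_i(S)\le p_i-y_i<2D$.
We will construct one with $u_i(S)\ge2D$.

If $E>2D+v_1$, then by \eqref{eq:prefix}, the shortest prefix of $B$ worth at least $2D$ to agent~$i$ is such a set.
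Assume therefore that $E\le2D+v_1$.
Then $v_2+\dots+v_k<2D$, and so $v_k<2D/(k-1)\le4D/k\le 2D$.
Let $B'$ be obtained from $B$ by deleting the $k$ goods that agent $i$ values most.
We have $u_i(B')>y_i$.
Moreover, the ratio of each good in $B'$ is a fraction with denominator less than $4D/k$, so it either equals~$1$ or differs from~$1$ by more than $k/(4D)$.

By \eqref{eq:near} and the definition of $\bp$, we have $4D<|y_i-y_j|<(8n-4)D$.
Thus, every $w\in[y_i-2D,y_i+4D]$ satisfies $w>X$ and
\[
0<\left|\frac{y_j}{w}-1\right|<\frac{8nD}{X}\le\frac{k}{4D}.
\]
It follows that no good in $B'$ has its ratio in the interval $[y_j/(y_i+4D),\,y_j/(y_i-2D)]$.
The goods of $B'$ with ratio above this interval are together worth at most $y_j$ to agent~$j$, and hence at most $y_i-2D$ to agent~$i$.
So those with ratio below the interval are together worth more than $2D$ to agent~$i$.
Take a minimal set $S$ of them with $u_i(S)\ge2D$.
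Then $u_i(S)<4D$ and $u_j(S)/u_i(S)<y_j/(y_i+4D)$, so $S$ satisfies \eqref{eq:improving}.
This contradiction shows that $A$ is EF$k$.

\medskip\noindent
\emph{For $k=2$, the allocation is PROP1.}
Suppose that the EF1 condition fails for an agent $i$ toward two different agents $j$ and~$j'$.
By \eqref{eq:prefix}, each of them holds a good whose transfer to $i$ raises the product.
By ($*$), the two resulting vectors are at most~$\bp$, while $\by\not\le\bp$.
However, the first transfer lowers only entry~$j$ and the second only entry~$j'$, so $\by\le\bp$, a contradiction.

Let $v=\max_{g\notin A_i}u_i(g)$.
We conclude that $u_i(A_j)\le y_i+v$ for all but at most one $j\ne i$, and EF2 gives $u_i(A_j)\le y_i+2v$ for the exception.
Summing yields $u_i(G)\le n(y_i+v)$, which is PROP1.

\medskip\noindent
\emph{The gap.}
Given $t\ge3200nk$, take a scale with $t\le X\le4t$.
Let $d=\lfloor D/4\rfloor\ge D/5$ and $\by=(p_1+1,p_2-d,p_3,\dots,p_n)$.
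Then
\[
\Pi(\by)\ge\Bigl(1-\frac{D}{4X}\Bigr)\Pi(\bp)=f(\bp)
\qquad\text{and}\qquad
\ln\frac{\Pi(\bp)}{\Pi(\by)}\ge\frac{d}{2X}-\frac1X\ge\frac{D}{20X}.
\]
Since $\Pi(\by)\in(Q,\Pi(\bp)]$ and $\by\not\le\bp$, we have $f(\by)=\Pi(\by)\ge f(\bp)$.
All entries of $\bp$ and $\by$ are at least~$t$, so
\[
\gamma_f(t)\ge\frac{D}{20X}\ge\frac1{40}\sqrt{\frac{k}{32nX}}\ge\frac1{500}\sqrt{\frac{k}{nt}}.
\]
This proves (c).
\end{proof}

The function in part (c) is not additive, and our second theorem shows that this cannot be avoided.
Its lower bound uses the shifted logarithms that \citet{CelineSuYu24} studied in connection with EF1.
For $k=1$, this lower bound also shows that Theorem~\ref{thm:main}(a) is tight.

\begin{theorem}\label{thm:additive}
Let $n\ge2$, $k\ge1$, and $t\ge8k$.
Every additive welfare function $f$ that permits PROP$k$ satisfies $\gamma_f(t)\le40nk/t$.
On the other hand, $f(\bx)=\sum_{i\in N}\ln(x_i+k)$ guarantees EF$k$ and satisfies $\gamma_f(t)\ge k/(16t)$.
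\end{theorem}

\begin{proof}
Suppose that $f(\bx)=\sum_i\varphi(x_i)$ permits PROP$k$.
By Theorem~\ref{thm:main}(b), some $t_0$ has $\gamma_f(t_0)<\ln2$.
For $x\ge t_0$, comparing $(x,4t_0,t_0,\dots,t_0)$ with $(2x,t_0,t_0,\dots,t_0)$ gives $\varphi(2x)-\varphi(x)<\varphi(4t_0)-\varphi(t_0)$.
Hence $\varphi$ grows at most logarithmically, and
\[
\psi(\lambda)=\max_{x\in\Z_{\ge0}}\bigl(\varphi(x)-\lambda x\bigr)
\]
is well-defined, convex, and piecewise linear on $(0,\infty)$.
Let $d(\lambda)$ be the smallest maximizer.
The function $d$ is non-increasing, and it is unbounded as $\lambda\to0$ because $\varphi$ is strictly increasing.
Call $\lambda$ \emph{generic} if the maximizer is unique at $\lambda/a$ for every positive integer~$a$.
All but countably many $\lambda$ are generic, and they satisfy $\psi'(\lambda)=-d(\lambda)$.

Fix a generic $\lambda$ and a positive integer $a$.
Let $(a_1,a_2)$ be $(1,a)$ or $(a,1)$, and let $a_i=a_2$ for $i\ge3$.
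Put $y_i=d(\lambda/a_i)$ and $q_i=y_i/a_i$.
Create $\sum_i\lfloor q_i\rfloor$ common goods, each worth $a_i$ to agent~$i$ for every $i$.
For each~$i$, add a good worth $y_i-a_i\lfloor q_i\rfloor$ to her and nothing to the others.
Then $\by$ is a utility vector, and every utility vector $\bz$ has $\sum_i z_i/a_i\le\sum_i y_i/a_i$.
Writing
\[
f(\bz)=\sum_{i\in N}\Bigl(\varphi(z_i)-\frac{\lambda}{a_i}z_i\Bigr)+\lambda\sum_{i\in N}\frac{z_i}{a_i},
\]
we see that $\by$ is the only utility vector maximizing~$f$.
If $q_2\ge2$, the profile is positive-admitting, and PROP$k$ for agent~$1$ gives $q_1+k\ge(q_1+(n-1)\lfloor q_2\rfloor)/n$.
This implies $q_2\le q_1+3k$, which also holds trivially if $q_2<2$.
The two choices of $(a_1,a_2)$ together yield
\[
\bigl|\lambda d(\lambda)-(\lambda/a)\,d(\lambda/a)\bigr|\le3k\lambda.
\]

Since $d$ is monotone and $(a+1)/a\to1$, the lower and upper limits of $\nu d(\nu)$ as $\nu\to0$ both lie within $3k\lambda$ of $\lambda d(\lambda)$.
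As $\lambda$ can be arbitrarily small, they have a common finite value~$\alpha$, and
\[
|d(\lambda)-\alpha/\lambda|\le3k\qquad\text{for all generic }\lambda.
\]
Here $\alpha>0$ because $d$ is unbounded.
By integration, there is a constant $\beta$ with $|\psi(\lambda)+\alpha\ln\lambda-\beta|\le3k\lambda$ for all $\lambda>0$.

Let $\beta'=\beta+\alpha-\alpha\ln\alpha$, and let $x\ge8k$ be an integer.
On the one hand, $\varphi(x)\le\psi(\alpha/x)+\alpha\le\alpha\ln x+\beta'+3\alpha k/x$.
On the other hand, choose a generic $\lambda$ with $w:=\alpha/\lambda\in[x-4k,x-3k]$.
Then $d(\lambda)\le x$ and $w\ge x/2$, so
\[
\varphi(x)\ge\varphi(d(\lambda))=\psi(\lambda)+\lambda d(\lambda)\ge\alpha\ln w+\beta'-\frac{6\alpha k}{w}\ge\alpha\ln x+\beta'-\frac{20\alpha k}{x}.
\]
Thus $|f(\bx)-\alpha\ln\Pi(\bx)-n\beta'|\le20\alpha nk/t$ on $\Z^n_{\ge t}$, and the upper bound follows.

Now let $f(\bx)=\sum_i\ln(x_i+k)$.
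Suppose that in an allocation $A$ with utility vector~$\by$, the EF$k$ condition fails for $i$ toward~$j$.
Let $g\in A_j$ minimize $u_j(g)/u_i(g)$ subject to $u_i(g)>0$.
By integrality, $u_i(A_j)\ge y_i+1+u_i(g)+(k-1)$.
Therefore,
\[
\frac{u_j(g)}{u_i(g)}\le\frac{y_j}{u_i(A_j)}<\frac{y_j+k}{y_i+k+u_i(g)},
\]
which means that moving $g$ to agent $i$ raises the welfare.
Hence $f$ guarantees EF$k$.
Finally, for $\bx=(4t,4t,t,\dots,t)$ and $\by=(t,16t-k,t,\dots,t)$, we have $f(\bx)\le f(\by)$ because $(4t+k)^2\le16t(t+k)$, while $\ln(\Pi(\bx)/\Pi(\by))\ge k/(16t)$.
\end{proof}

Because the constants in Theorem~\ref{thm:main} do not depend on $f$, we can let the unit of utility shrink to zero and obtain a consequence for real utilities.

\begin{corollary}\label{cor:real}
Let $n\ge 2$ and $k\ge1$, and let $f:[0,\infty)^n\to[-\infty,\infty)$ be non-decreasing, strictly increasing on $(0,\infty)^n$, and not necessarily continuous.
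Suppose that in every positive-admitting profile with $n$ agents and real utilities, some allocation maximizing $f$ is PROP$k$.
Then $f(\bx)>f(\by)$ whenever $\Pi(\bx)>\Pi(\by)$.
In particular, in these profiles, every allocation maximizing $f$ is an MNW allocation.
\end{corollary}

\begin{proof}
By slightly raising the zero entries of $\by$, we may assume that $\by$ is positive.
For each $M>0$, the function $f_M(\bz)=f(\bz/M)$ on $\Z^n_{\ge0}$ is a welfare function that permits PROP$k$.
Let $\bx'=\lfloor M\bx\rfloor$ and $\by'=\lceil M\by\rceil$.
As $M\to\infty$, all entries of these vectors tend to infinity, and $\Pi(\bx')/\Pi(\by')\to\Pi(\bx)/\Pi(\by)>1$.
For large $M$, Theorem~\ref{thm:main}(b) thus gives $f(\bx)\ge f_M(\bx')>f_M(\by')\ge f(\by)$.
\end{proof}

Hence, if continuity is dropped from the characterizations of \citet{YuenSu23} and \citet{CelineSuTe26} over all positive-admitting profiles, the only new freedom lies in breaking ties among MNW allocations.\footnote{Our proof uses non-identical goods, so it does not cover the identical-good version of the result of \citet{CelineSuTe26}.}

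We close by noting that the welfare function in Theorem~\ref{thm:main}(c) is not symmetric in the agents.
We have not determined the largest gap under EF$k$ (for $k\ge 2$) or PROP$k$ when the welfare function is required to be symmetric or concave, nor the optimal dependence of the bounds on~$n$.

\end{document}
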